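# The Cost of Positivity in Approximating a Multivariate Stable Distribution via Spherical Harmonics

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable densities on $\mathbb R^D$ with a $C^s$ spectral density are approximated by stable densities whose (nonnegative) spectral measures lie in a prescribed linear space. In the uniform norm, for $D\ge3$ and index $\alpha\ne1$, the spherical harmonics of degree at most $n$ have worst-case error of exact order $n^{-s-3}$, and no space of comparable dimension does better than $n^{-s-D-\min(\alpha,1)}$. An explicit space beats the harmonics by a power of $n$ for every $s>0$, and attains the latter bound when $s$ is large in terms of $D$.

**Keywords:** *Multivariate; Stable Distribution; Spectral Measure; Spherical Harmonic; Nonnegative Polynomial; Shape-Preserving Width.*

# Introduction

Let $D\ge2$ and $0<\alpha<2$. An **$\alpha$-stable distribution** on $\mathbb R^D$ is specified by a center $\mu\in\mathbb R^D$ and a finite nonnegative measure $\Gamma$ on the unit sphere $\mathbb S$, its **spectral measure**. The log characteristic function is

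$$\Phi(\xi)=i\langle\mu,\xi\rangle+\int_{\mathbb S}\int_0^\infty\Big(e^{ir\langle\xi,x\rangle}-1-ir\langle\xi,x\rangle\mathbf 1_{r\le1}\Big)\frac{dr}{r^{1+\alpha}}\,d\Gamma(x).\tag{1}$$

See [12, §14]. The other customary forms of (1) differ only in conventions which do not affect our results.

Let $d=D-1$, let $\mathfrak L$ be normalized surface measure on $\mathbb S$, and identify a function $\gamma$ with the measure $\gamma\mathfrak L$. Let $\Pi_n$ be the span of the real spherical harmonics of degree at most $n$, so that $\dim\Pi_n\asymp n^d$.

Pivato and Seco [11, Theorem 2] replace a spectral density $\gamma$ by its projection onto $\Pi_n$. For $\alpha\ne1$ and $\gamma\in C^s$, with $s$ an even integer, they bound the uniform error in the stable density by $O(n^{-s})$. Their scheme asks two things of the approximate spectral measure:

- **Linearity:** It belongs to a finite-dimensional linear space chosen in advance.
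- **Positivity:** It is nonnegative, so that it defines a stable probability distribution.

A projection onto $\Pi_n$ need not have the second property. We ask how far the rate $n^{-s}$ can be improved when both are required, and whether $\Pi_n$ is then the right space.

Extend functions on $\mathbb S$ to be homogeneous of degree $0$. For $s>0$, let $\bar s=\lceil s\rceil$, and let $\|\gamma\|_{C^s}$ be the Hölder norm $C^{\bar s-1,\,s-\bar s+1}$ of the extension on $\{1/2\le|\mathbf x|\le2\}$. Define

$$\mathcal C=\Big\{\gamma\ge0\ ;\ \int\gamma\,d\mathfrak L\ge1,\ \ \|\gamma\|_{C^s}\le M\Big\}.$$

Let $F_\gamma$ be the stable density with spectral density $\gamma$ and center $0$. Fix $p\in[1,\infty]$. The **error** of a linear space $V$ of signed measures on $\mathbb S$ is

$$\mathcal E(V)=\sup_{\gamma\in\mathcal C}\ \inf_{F'}\ \|F_\gamma-F'\|_p,$$

where $F'$ ranges over the $\alpha$-stable probability densities, with any center, whose spectral measure lies in $V$. Finally, put

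$$t=\alpha+D\Big(1-\frac1p\Big),\qquad t_1=\min(t,3),\qquad t_2=\min(t,D+1).$$

Let $\Lambda_n=1$, unless $t\in\{3,D+1\}$, in which case let $\Lambda_n=\log^2n$.

**Theorem 1** *Let $D\ge2$, $\alpha\in(0,2)$, $p\in[1,\infty]$ and $s>0$, and let $M$ be sufficiently large in terms of $D$ and $s$. There are constants $c,C>0$ such that the following hold for all large $n$ and all $N\ge1$.*

1. *$c\,n^{-s-t_1}\le\mathcal E(\Pi_n)\le C\Lambda_n\,n^{-s-t_1}$.*
2. *Every space $V$ of dimension at most $N$ satisfies $\mathcal E(V)\ge c\,N^{-(s+t_2)/d}$.*
3. *There is a space $V_n$, depending only on $D$ and $n$, and spanned by $\Pi_n$ and the indicator functions of at most $Cn^d$ spherical caps, such that*
$$\mathcal E(V_n)\le C\Lambda_n\,n^{-s-t_1-\vartheta(t_2-t_1)},\qquad\vartheta=\min(1,s/s_0).$$
*Here $s_0>0$ depends only on $D$. In particular, if $s\ge s_0$, then the bound in Part 2 is attained up to the factor $\Lambda_n$.*

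**Proof:** The lower bounds are Propositions 4 and 6. The upper bounds are Theorem 12. $\square$

The theorem has three consequences.

1. In the uniform norm, with $D\ge3$ and $\alpha\ne1$, nonnegative sums of harmonics improve the rate of [11] by exactly three powers of $n$, whatever the dimension or the index.
2. For every $s>0$, the harmonics achieve the best exponent among all linear spaces *if and only if* $D=2$ or $t\le3$. Thus they are always optimal in total variation, and never optimal in the uniform norm when $D\ge3$.
3. In the uniform norm, with $\alpha\ne1$ and $s\ge s_0$, the best possible error for a space of dimension $n^d$ has exact order $n^{-s-D-\min(\alpha,1)}$.

Informally, a $C^s$ density can place mass $n^{-s-1}$ in a band narrower than a nonnegative polynomial of degree $n$ can resolve. Smearing this mass changes a second moment by $n^{-s-3}$. The space $V_n$ has very small caps arranged along a sparse system of "fences". Any long thin set crosses the fences, and its mass can be deposited at the crossings. A bump around a single point can still hide between them, but its mass is only $n^{-s-d}$.

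**Organization of this Paper:** §1 reviews related work. In §2 we relate distances between stable densities to test functions on the sphere. The lower bounds are proved in §3. In §4 and §5 we study test functions which are nonnegative against polynomials and against fences, respectively. In §6 we deduce the upper bounds by duality.

## 1 Summary of Previous Work

Byczkowski, Nolan and Rajput [3] approximate stable densities using atomic spectral measures. Davydov and Nagaev [6] give quantitative results, and Nolan, Panorska and McCulloch [10] estimate the weights of atoms on a fixed mesh. A fixed mesh spans a linear space, so Part 2 of Theorem 1 applies to it. Following [11], Chi [4] obtains series with closed-form terms for stable densities whose spectral density is a polynomial ($\alpha\neq1$). Part 1 measures how well that family approximates the others. Wu [15] quantifies the loss of positivity for bandlimited linear operators which reproduce low harmonics. Our approximants may depend nonlinearly on $\gamma$.

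The closest earlier results concern *$q$-monotone approximation* on an interval, surveyed in [8]. This amounts to nonnegative approximation in a norm of smoothness $-q$. Konovalov and Leviatan [7] found that the corresponding widths lose $q-3$ powers of $n$, and Bondarenko and Prymak [2] showed that Jackson-type inequalities for polynomials fail when $q\ge4$. The threshold $3$ thus originates in one variable, and our narrow-bump examples are multivariate counterparts of this phenomenon. In one variable, the obstruction for polynomials and the obstruction for arbitrary spaces coincide. Theorem 1 shows that in several variables they separate, into $3$ and $d+2$.

In §5 we borrow adaptive piecewise polynomial approximation from Birman and Solomjak [1], the use of cubes with holes from Cohen *et al.* [5], and the idea of counting near-critical points by semialgebraic geometry from Yomdin [16]. The fences play a role similar to that of *dense forests* [14].

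## 2 Stable Densities and Test Functions on the Sphere

Constants $c,C>0$ depend only on $D,\alpha,p,s,M$. Let $m=D+2$, so that $m>t$, and let $p'$ be the exponent conjugate to $p$. Integrals over $\mathbb S$ are with respect to $\mathfrak L$ unless indicated. We write $B(x,r)=\{y\in\mathbb S;\ |x-y|\le r\}$, and $\operatorname{av}_B$ for the average over $B$. For a function $u$ on $\mathbb S$, $|\nabla^ku|$ is the Euclidean norm of the $k$th derivative of its homogeneous extension, and $u_\pm=\max(\pm u,0)$.

Let $\mathcal T$ be the set of finite sums $\sum_{j\ge0}\phi_j$ of smooth real functions on $\mathbb S$ such that

$$\int\ \max_{0\le k\le2m}\ \sup_{B(x,2^{-j})}2^{-jk}|\nabla^k\phi_j|\ dx\le2^{-jt}\quad\text{for all }j.\tag{2}$$

This set is convex and symmetric. Radii in such expressions can be enlarged by means of

$$\int\sup_{B(x,Ar)}|u|\,dx\le CA^d\int\sup_{B(x,r)}|u|\,dx\qquad(r\le1\le A).\tag{3}$$

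To see (3), bound $|u(y)|$ by the average over $z\in B(y,r)$ of $\sup_{B(z,r)}|u|$, and use Fubini's theorem.

For a smooth bounded function $w$ on $\mathbb R^D$ and $x\in\mathbb S$, define

$$Tw(x)=\int_0^\infty\big(w(rx)-w(0)-r\langle x,\nabla w(0)\rangle\mathbf 1_{r\le1}\big)\frac{dr}{r^{1+\alpha}}.$$

If $w(\mathbf x)=\int e^{i\langle\xi,\mathbf x\rangle}\omega(\xi)\,d\xi$ with $\omega$ rapidly decreasing, then (1) gives

$$\int\omega\,\Phi\,d\xi=\langle\mu,\nabla w(0)\rangle+\int Tw\,d\Gamma.\tag{4}$$

**Lemma 2** *Let $F,F'$ be $\alpha$-stable densities with center $0$ and spectral measures $\Gamma,\Gamma'$. Suppose that both measures have mass at most $C$, and give $\langle e,\cdot\rangle^2$ integral at least $c$ for every unit vector $e$. Then*
$$\|F-F'\|_p\le C\sup_{\phi\in\mathcal T}\int\phi\,d(\Gamma-\Gamma').$$

**Proof:** Let $F_\tau$ have center $0$ and spectral measure $\tau\Gamma+(1-\tau)\Gamma'$, and let $G=\int_0^1F_\tau\,d\tau$. Then $e^\Phi-e^{\Phi'}=(\Phi-\Phi')\widehat G$. Take $u\in C_c^\infty(\mathbb R^D)$ with $\|u\|_{p'}\le1$, and put $w(\mathbf x)=\int u(\mathbf x+\mathbf y)G(\mathbf y)\,d\mathbf y$. By (4),
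$$\int u\,(F-F')=\int Tw\,d(\Gamma-\Gamma').$$

For each $F_\tau$, the part of (1) with $r\le1$ has derivatives of polynomial growth. For $|\xi|\ge1$ its real part is at most $-c|\xi|^\alpha$, as one sees from the range $r\le1/|\xi|$. Thus $F_\tau$ is the convolution of a probability measure with a function from a fixed bounded subset of Schwartz space. By the inequalities of Young and Hölder, the function
$$w^*(\mathbf x)=\max_{k\le2m}\ \sup_{|\mathbf z|\le1}|\nabla^kw(\mathbf x+\mathbf z)|$$
satisfies $\|w^*\|_{p'}+\|w^*\|_\infty\le C$.

For $j\ge1$ let $\phi_j(x)=\int_{2^{j-1}}^{2^j}w(rx)r^{-1-\alpha}dr$. The left side of (2) is then at most
$$C2^{-j(D+\alpha)}\int_{|\mathbf x|\le2^j}w^*\le C2^{-jt}.$$
The series $\sum_{j\ge1}\phi_j$ converges uniformly, and $\phi_0=Tw-\sum_{j\ge1}\phi_j$ is smooth and bounded in $C^{2m}$. Hence $Tw$ is a uniform limit of elements of $C\mathcal T$. $\square$

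**Lemma 3** *There are $r_0,\epsilon_0>0$ with the following property. Let $\gamma\in\mathcal C$ and $\Gamma=\gamma\mathfrak L$. Let $F'$ be an $\alpha$-stable density with spectral measure $\Gamma'$ and any center, and suppose that $\epsilon=\|F_\gamma-F'\|_p\le\epsilon_0$.*

1. *If $w$ is a Schwartz function with spectrum in $\{|\xi|\le r_0\}$, and $w(0)=0$, $\nabla w(0)=0$, then $|\int Tw\,d(\Gamma-\Gamma')|\le C\|w\|_{p'}\,\epsilon$.*
2. *For each $\phi\in C^\infty(\mathbb S)$, we have $|\int\phi\,d(\Gamma-\Gamma')|\le C_\phi\,\epsilon$.*

**Proof of Part 1:** Take a Schwartz function whose Fourier transform equals $1$ on the unit ball, and dilate it to a function $v_0$ whose transform equals $1$ on $\{|\xi|\le r_0\}$. Put $a=v_0-v_0*F_\gamma$ and $a'=v_0-v_0*F'$. Then
$$\|a\|_1\le C\int\min(1,r_0|\mathbf y|)F_\gamma(\mathbf y)\,d\mathbf y,$$
and likewise for $a'$. The densities $F_\gamma$ are uniformly tight, and on any fixed ball $F'$ has nearly the same mass as $F_\gamma$ when $\epsilon_0$ is small. So we can choose $r_0$ and $\epsilon_0$ to make $\|a\|_1,\|a'\|_1\le1/2$.

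Let $\ell=-\sum_{k\ge1}a^{*k}/k$, and define $\ell'$ similarly. On $\{|\xi|\le r_0\}$, both $\widehat\ell$ and $\Phi$ are continuous logarithms of $\widehat F_\gamma$ vanishing at $0$, so they agree. The same holds for $\widehat{\ell'}$ and $\Phi'$. By (4), $\int Tw\,d(\Gamma-\Gamma')=\int w(\ell-\ell')$. Finally,
$$\|\ell-\ell'\|_p\le\sum_{k\ge1}2^{1-k}\|a-a'\|_p\le C\epsilon.$$

**Proof of Part 2:** It suffices to write $\phi=Tw$ with $w$ as in Part 1. Fix a radial Schwartz function $v$ such that $\widehat v$ is nonnegative, supported in $\{|\xi|\le r_0\}$, and equal to $1$ near $0$. Let $E(\mathbf x)=|\mathbf x|^\alpha\phi(\mathbf x/|\mathbf x|)$ and $U_0=v*E$, and put
$$U=U_0-\big(U_0(0)+\langle\mathbf x,\nabla U_0(0)\rangle\big)\frac{v}{v(0)},\qquad w=\langle\mathbf x,\nabla U\rangle-\alpha U.$$
By homogeneity, $\langle\mathbf x,\nabla U_0\rangle-\alpha U_0=\operatorname{div}(\mathbf xv)*E$. The first factor has spectrum in an annulus, where $\widehat E$ is smooth. So $w$ is a Schwartz function with the required spectrum. Both $U$ and $w$ are $O(|\mathbf x|^2)$ at $0$, and
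$$Tw(x)=\int_0^\infty\partial_r\big(r^{-\alpha}U(rx)\big)\,dr=\phi(x).\qquad\square$$

## 3 Lower Bounds

Fix a smooth function $\beta:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $\beta(0)=1$.

**Proposition 4** *If $\dim V\le N$, then $\mathcal E(V)\ge cN^{-(s+t)/d}$.*

**Proof:** Let $\delta$ be a small constant times $N^{-1/d}$. Choose a $3\delta$-separated set $\mathcal Z\subset\mathbb S$ with $|\mathcal Z|\asymp\delta^{-d}$ and $|\mathcal Z|\ge2(N+D+2)$. Fix a smooth $\kappa$, supported in $(1,2)$, with $\int\kappa(r)r^{-1-\alpha}dr=1$. Let $\varrho=A/\delta$, where $A\ge1$ will be chosen below. For $\sigma\in[-1,1]^{\mathcal Z}$, put
$$Y(x)=\sum_{z\in\mathcal Z}\sigma_z\,\beta\big(|x-z|^2/\delta^2\big),\qquad w_0(rx)=\kappa(r/\varrho)Y(x),\qquad w=v*w_0,$$
with $v$ as in the last proof.

Require that $w(0)=0$, that $\nabla w(0)=0$, and that $Tw$ annihilate $V$ and $\mathfrak L$. These are at most $N+D+2$ homogeneous linear conditions on $\sigma$. Take $\sigma$ to be an extreme point of the resulting section of the cube. At least half its coordinates are $\pm1$, so $\int Y^2\ge c$, with $c$ independent of $A$.

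Since $|\nabla w_0|\le C/A$, we have $|w-w_0|\le C/A$. For $|\mathbf x|\le\varrho/2$, the decay of $v$ gives $|\nabla^2w|\le C\varrho^{-3}$, so $|w(\mathbf x)|\le C\varrho^{-3}|\mathbf x|^2$ there. Hence
$$|Tw-\varrho^{-\alpha}Y|\le C\varrho^{-\alpha}/A.$$
Fix $A$ so large that $\int Y\,Tw\ge c\varrho^{-\alpha}$.

Now $\gamma=2+\delta^sY$ lies in $\mathcal C$, and $\int Tw\,d(\gamma\mathfrak L-\Gamma')\ge c\delta^{s+\alpha}$ for all $\Gamma'\in V$. Since $\|w\|_{p'}\le C\delta^{-D/p'}$, Lemma 3 gives $\mathcal E(V)\ge\min(\epsilon_0,c\delta^{s+t})$. $\square$

The other two bounds depend on positivity. Fix a smooth $\chi:\mathbb S\to[0,1]$ equal to $1$ where $|x_1|\le1/4$ and to $0$ where $|x_1|\ge1/2$. Fix a smooth $\gamma_0\ge0$ with integral $1$, supported where $|x_1|>1/2$. Let $u$ be one of the functions
$$u(x)=x_1^2\qquad\text{or}\qquad u(x)=|x-z|^2\quad(z\in\mathbb S,\ |z_1|\le1/8).$$
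For $\delta\le1/24$, put
$$\gamma=\gamma_0+\delta^s\beta(u/\delta^2),\qquad\mathfrak m=\int\chi\gamma.$$
Then $\gamma\in\mathcal C$. We have $\mathfrak m\asymp\delta^{s+1}$ in the first case, and $\mathfrak m\asymp\delta^{s+d}$ in the second.

**Lemma 5** *There is $c_0>0$ such that, if $F'$ has spectral measure $\Gamma'$ and $\|F_\gamma-F'\|_p\le c_0\mathfrak m\delta^2$, then*
$$\Gamma'(\mathbb S)\le C,\qquad\frac{\mathfrak m}2\le\int\chi\,d\Gamma'\le2\mathfrak m,\qquad\Gamma'\{u\le9\delta^2\}>\frac12\int\chi\,d\Gamma'.$$

**Proof:** The function $\chi u$ is a combination, with bounded coefficients, of the fixed functions $\chi$, $\chi x_l$ and $\chi x_1^2$. Apply Part 2 of Lemma 3 to these and to the constant $1$. This gives the first two assertions, and also $\int\chi u\,d\Gamma'\le2\mathfrak m\delta^2$. Since $\Gamma'\ge0$, Markov's inequality gives $\int_{\{u>9\delta^2\}}\chi\,d\Gamma'\le2\mathfrak m/9<\mathfrak m/4$. $\square$

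**Proposition 6**

1. *If $\dim V\le N$, then $\mathcal E(V)\ge cN^{-(s+D+1)/d}$.*
2. *For large $n$, $\mathcal E(\Pi_n)\ge cn^{-s-3}$.*

**Proof of Part 1:** Let $\delta$ be a small constant times $N^{-1/d}$. Choose $N+1$ points $z$ with $|z_1|\le1/8$ which are $7\delta$-separated. If $\mathcal E(V)<c\delta^{s+d+2}$ with $c$ small, then Lemma 5 gives nonnegative measures $\Gamma_z\in V$ such that
$$\Gamma_z\big(B(z,3\delta)\big)>\sum_{z'\ne z}\Gamma_z\big(B(z',3\delta)\big).$$
A strictly diagonally dominant matrix is invertible, so these $N+1$ measures are linearly independent. This is a contradiction.

**Proof of Part 2:** Take $u=x_1^2$ and $\delta=c_1/n$, and suppose that a nonnegative $P\in\Pi_n$ satisfies the conclusions of Lemma 5. Let $q(\tau)$ be the average of $P$ over the slice $\{x_1=\sin\tau\}$. This is a nonnegative trigonometric polynomial of degree at most $n$, with
$$\int_{|\tau|\le1/4}q\le C\mathfrak m,\qquad\|q\|_\infty\le\dim\Pi_n\int P\le Cn^d.$$
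The second bound comes from the reproducing kernel of $\Pi_n$.

Now $q=q*nv_1(n\,\cdot)$, for a fixed Schwartz function $v_1$ on $\mathbb R$ whose transform equals $1$ on $[-1,1]$. Thus $q(\tau)\le C(n\mathfrak m+n^{-s-1})$ for $|\tau|\le1/8$, and
$$\frac{\mathfrak m}4\le\int_{\{|x_1|\le3\delta\}}P\le Cc_1\big(\mathfrak m+n^{-s-2}\big).$$
Fix $c_1$ with $Cc_1\le1/8$. Since $\mathfrak m\asymp n^{-s-1}$, the inequality fails for large $n$. Hence $\mathcal E(\Pi_n)\ge c_0\mathfrak m\delta^2$. $\square$

## 4 Nonnegative Spherical Polynomials

Let $n$ be large and $h=1/n$. In this section and the next, $\phi$ is an element $\sum\phi_j$ of $\mathcal T$ plus an arbitrary real constant. Call $\phi$ **$n$-positive** if $\int\phi P\ge0$ for every nonnegative $P\in\Pi_n$. Our aim is to bound $-\int\gamma\phi$ for such $\phi$.

Write $\phi=f+g$, where $g=\sum_{2^j>n}\phi_j$. Define
$$J(x)=\sum_{k=0}^{m-1}h^k|\nabla^kf(x)|,\qquad R(x)=\sup_{y\in\mathbb S}\frac{h^m|\nabla^mf(y)|}{(1+n|x-y|)^D},\qquad\eta=\frac{f_-}J,$$
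with $\eta=0$ where $f\ge0$. Thus $\eta\in[0,1]$ is the depth of $f$ below zero, relative to its size at scale $h$. By (2) and (3), summing over dyadic distances,
$$\int\big(R+|g|\big)\le Ch^t.\tag{5}$$

Let $f_x$ and $\gamma_x$ be the Taylor polynomials at $x$ of the extensions of $f$ and $\gamma$, of degrees $m-1$ and $\bar s-1$, restricted to $\mathbb S$. For $\gamma\in\mathcal C$, integration along a geodesic gives
$$|f(y)-f_x(y)|\le C(n|x-y|)^m(1+n|x-y|)^DR(x),\qquad|\gamma(y)-\gamma_x(y)|\le C|x-y|^s.\tag{6}$$

**Lemma 7** *Fix $k$. If $q,q'\in\Pi_k$ and $B=B(x,r)$ with $r\le1$, then, for $l\le m$ and $y\in\mathbb S$,*
$$r^l|\nabla^lq(x)|\le C\sup_B|q|,\qquad|q(y)|\le C\Big(1+\frac{|x-y|}r\Big)^{2k}\sup_B|q|,\qquad\sup_B|q|\,\sup_B|q'|\le C\operatorname{av}_B|qq'|.$$

**Proof:** In stereographic coordinates $z\in\mathbb R^d$ centered at $x$, we have $q=Q(z)/(1+|z|^2)^k$ with $\deg Q\le2k$, and $|x-y|=2|z|/\sqrt{1+|z|^2}$. The cap $B$ becomes a ball of radius comparable to $r$. Rescale it to the unit ball. The first two estimates follow from the equivalence of norms on polynomials of bounded degree. The third follows by compactness, since a product of nonzero polynomials is nonzero. $\square$

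Apply Lemma 7 to $\gamma_x$ and $f_x$ on $B=B(x,\tau h)$, where $0<\tau\le1$. Since $f$ and $f_x$ agree to order $m-1$ at $x$, we have $\sup_B|f_x|\ge c\tau^{m-1}J(x)$. With (6), this gives
$$\operatorname{av}_B\big(\gamma|f|\big)\ \ge\ c\tau^{m-1}J(x)\Big(\sup_B\gamma-C(\tau h)^s\Big)_+-C\tau^mR(x)\sup_B\gamma.\tag{7}$$

We also need a kernel of Jackson type which has no zeros. Let $b=\bar s+2m$ and $\nu=\lfloor n/2b\rfloor$. The function
$$\nu^{-3}\sum_{l=1}^\nu\frac{1-\cos l\rho}{1-\cos\rho}$$
is a polynomial in $\cos\rho$ of degree less than $\nu$. It is comparable to $(1+\nu\rho)^{-2}$ on $[0,\pi]$, because $\sum_{l=1}^\nu\cos l\rho\le\nu/2$ when $\pi/\nu\le\rho\le\pi$. Put $\cos\rho=\langle x,y\rangle$, take the $b$th power, and normalize. This yields a symmetric zonal kernel $K$, of degree at most $n/2$, with
$$\int K(x,y)\,dy=1,\qquad K(x,y)\asymp n^d(1+n|x-y|)^{-2b}.\tag{8}$$

**Proposition 8** *If $\gamma\in\mathcal C$ and $\phi$ is $n$-positive, then*
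$$-\int\gamma\phi\le Ch^s\Big(h^t+\int\eta^{s/m}f_-\Big).$$

**Proof:** Put $Z=R+|g|+\eta^{s/m}f_-$. Fix $x$, write $K=K(x,\cdot)$, and let $I(x)=\int K\gamma\phi$.

**Claim 1:** $I(x)\ge\frac12\int K\gamma|f|-C\int K(\gamma+h^s)Z$.

**Proof:** Let $i_0$ be a large constant. For $i\ge i_0$, let $G_i$ be the set where $R\le J$ and $2^{-(i+1)m}<\eta\le2^{-im}$. Off the union of these sets, $f_-\le CZ$.

For $y\in G_i$, apply (7) on $B=B(y,\tau h)$ with $\tau=2^{-i}$. Either $\sup_B\gamma\le2C(\tau h)^s$, or else, since $\tau$ is small,
$$\operatorname{av}_B(\gamma|f|)\ge c\tau^{m-1}J(y)\gamma(y)\ge c\tau^{-1}\gamma(y)f_-(y).$$
In both cases,
$$\gamma(y)f_-(y)\le Ch^sZ(y)+C2^{-i}\operatorname{av}_{B(y,2^{-i}h)}(\gamma|f|).$$
Multiply by $K$, integrate over $G_i$, and sum over $i$. By (8), $K$ varies by a bounded factor on caps of radius $h$. So, if $i_0$ is large enough, Fubini's theorem gives
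$$\int K\gamma f_-\le\tfrac14\int K\gamma|f|+C\int K(\gamma+h^s)Z.$$
Now use $\phi=|f|-2f_-+g$. $\square$ [Claim 1]

Let $W(y)=(1+n^2|x-y|^2)^{\bar s}$, which lies in $\Pi_{\bar s}$, and put $\widetilde Z(x)=R(x)+\int KWZ$.

**Claim 2:** $I(x)\ge-Ch^s\widetilde Z(x)$.

**Proof:** Let $A=h^s+\sup_{B(x,h)}\gamma$. By (6), $|\gamma-\gamma_x|\le C_0h^sW$ for a constant $C_0$. Lemma 7 then gives $\gamma+h^s\le CAW$. By Claim 1, and (7) with $\tau=1$,
$$I(x)\ge cJ(x)(A-Ch^s)_+-CA\widetilde Z(x).$$
This proves the claim when $J(x)\ge C_1\widetilde Z(x)$, for a large constant $C_1$.

Suppose instead that $J(x)<C_1\widetilde Z(x)$. The polynomial $P=K\cdot(\gamma_x+C_0h^sW)$ lies in $\Pi_n$, and $0\le P-K\gamma\le2C_0h^sKW$. In particular $P\ge0$, so $\int P\phi\ge0$, and
$$I(x)\ge-2C_0h^s\int KW|\phi|.$$
By (6), $|f(y)|\le C(J(x)+R(x))(1+n|x-y|)^{m+D}$. By (8), the last integral is therefore at most $C(J(x)+\widetilde Z(x))\le C\widetilde Z(x)$. $\square$ [Claim 2]

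Integrate Claim 2 over $x$. We have $\int I=\int\gamma\phi$ and $\int\widetilde Z\le C\int Z$, so the result follows from (5). $\square$

**Proposition 9** *If $\phi$ is $n$-positive, then $\int f_-\le C\Lambda_nh^{t_1}$.*

**Proof:** Regard $K$ as an integral operator, and let $\psi=K\phi$. Then $\psi\ge0$. Since $\phi=2\psi-K\psi+(1-K)^2\phi$,
$$f_-\le(K\psi-2\psi)_++|(1-K)^2\phi|+|g|.\tag{9}$$

Let $(x,x')$ be a uniformly random orthonormal pair, and let $\zeta(\tau)=x\cos\tau+x'\sin\tau$. This is a stationary process on $\mathbb S$. Let $\rho$ be an independent random angle, distributed as the angle between a point $z$ and a point drawn from $K(z,\cdot)$. By (8), $\mathbb E\rho^3\le Ch^3$. For any continuous $u$,
$$Ku(x)=\tfrac12\,\mathbb E\big[u(\zeta(\rho))+u(\zeta(-\rho))\mid x\big].\tag{10}$$
Put $a_l=\psi(\zeta(l\rho))\ge0$ and $\Delta_l=a_{l+1}-2a_l+a_{l-1}$. By Jensen's inequality,
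$$\int(K\psi-2\psi)_+\le\tfrac12\,\mathbb E(\Delta_0-2a_0)_+.$$

**Claim 1:** $\mathbb E(\Delta_0-2a_0)_+\le6\,\mathbb E|\Delta_1-\Delta_0|$.

**Proof:** Call $l$ *marked* if $\Delta_l>2a_l$. Suppose that $l$ and $l'=l+2k$ are marked, with $k\ge2$. The number $(a_l+a_{l'}-2a_{l+k})/k^2$ is a weighted mean of the $\Delta_i$ with $l<i<l'$, and it is at most $(\Delta_l+\Delta_{l'})/8$. So some such $\Delta_i$ obeys the same bound, and
$$\sum_{l\le i<l'}|\Delta_{i+1}-\Delta_i|\ge\tfrac34(\Delta_l+\Delta_{l'}).$$
Apply this to consecutive marked indices in each residue class modulo $4$. We get
$$\sum_{l=0}^{N}(\Delta_l-2a_l)_+\le6\sum_{i=0}^{N-1}|\Delta_{i+1}-\Delta_i|+8\|\psi\|_\infty.$$
Take expectations, divide by $N$, and let $N\to\infty$. $\square$ [Claim 1]

Let $\|u\|_{(k)}$ be the sum of the norms $\|X_1\cdots X_ku\|_1$, where each $X_i$ runs over the rotation fields $x_l\partial_{l'}-x_{l'}\partial_l$. These fields commute with $K$. Differentiation along a great circle is a combination of them with bounded constant coefficients. Hence (10) gives $\|(1-K)u\|_1\le Ch^2\|u\|_{(2)}$, and therefore $\|(1-K)^2u\|_1\le Ch^4\|u\|_{(4)}$. Similarly, $\phi_j$ contributes at most $Ch^3\|\phi_j\|_{(3)}$ to the expected third difference $\mathbb E|\Delta_1-\Delta_0|$.

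Both contributions of $\phi_j$ are also at most $C\|\phi_j\|_1$, and constants contribute nothing. By (2),
$$\mathbb E|\Delta_1-\Delta_0|+\|(1-K)^2\phi\|_1\le C\sum_j\min(1,2^jh)^3\,2^{-jt}\le C\Lambda_nh^{t_1}.$$
Combine this with (9), (5) and Claim 1. $\square$

## 5 Fences

For each $\delta\in\{1/2,1/4,\dots\}$ with $\delta^{-d}\le n$, define the **fence**
$$\mathcal F_\delta=\{x\in\mathbb S\ ;\ x_l\in\delta^{-d}h\,\mathbb Z\ \text{ for some }l\}.$$
It is a union of at most $3D\delta^dn$ hyperplane sections of $\mathbb S$. Each section has a $\delta h$-net of at most $C(n/\delta)^{d-1}$ points. The caps of radius $\delta h$ about these points are the **fence caps**. There are at most $C\delta n^d$ of them for each $\delta$, hence at most $Cn^d$ in all.

Let $V_n$ be the span of $\Pi_n$ and the indicator functions of all fence caps.

We use the following decomposition theorem.

**Theorem 10** (Kurdyka and Parusiński [9, §1]) *Let $A\subset\mathbb R^k\times\mathbb R^d$ be semialgebraic. There are a constant $C$ and a partition of $A$ into finitely many semialgebraic sets $A^i$ with the following property. For every $i$ and every $y\in\mathbb R^k$, any two points $u,u'$ of the fiber $A^i_y$ can be joined within that fiber by an arc of length at most $C|u-u'|$.* $\square$

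The next estimate is what replaces the exponent $3$ by $D+1$.

**Proposition 11** *There is $a>0$, depending only on $D$, with the following property. If $\phi$ is $n$-positive and has nonnegative integral over every fence cap, then*
$$\int_{\{\eta>\epsilon\}}f_-\le C\Lambda_n\,\epsilon^{-a}h^{t_2}\qquad\text{for all }0<\epsilon\le1.$$

**Proof:** Let $Q_0=[-1,1)^d$ and $\pi(u)=(1,u)/|(1,u)|$. Up to a null set, $\mathbb S$ is covered by $2D$ copies of $\pi(Q_0)$, and it suffices to treat one of them. We use the same letters for functions on $\mathbb S$ and their compositions with $\pi$. By homogeneity, a partial derivative of order $k$ in $u$ is bounded by $|\nabla^k\cdot|$ at $\pi(u)$.

Choose a dyadic $\delta$ with $c_1\epsilon/2<\delta\le c_1\epsilon$, where $c_1$ is a small constant. Put
$$L=\delta^{-d},\qquad\theta=\delta L^{-m-D}.$$
A curve on $\mathbb S$ whose endpoints are at distance at least $\sqrt D\,Lh$ must meet $\mathcal F_\delta$. Also, $\pi$ is bi-Lipschitz on $[-2,2]^d$. So there is $C_1=C_1(D)\ge1$ such that, if $2C_1Lh\le1$, then for each $u\in Q_0$ and each unit vector $e\in\mathbb R^d$, the tube
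$$\big\{\pi\big(u+h(z+\tau e)\big)\ ;\ |z|\le C_1\delta,\ \ 0\le\tau\le C_1L\big\}\tag{11}$$
contains a fence cap of radius $\delta h$. If $2C_1Lh>1$, then Proposition 9 gives $\int f_-\le C\le C(Lh)^{D+1}$, which suffices. We therefore assume $2C_1Lh\le1$.

Let $R^*(x)=R(x)+h^{-d}\int_{B(x,2C_1Lh)}|g|$. Since $f_-\le J$, (5) gives
$$\int_{\{R^*\ge\theta J\}}f_-\le C\theta^{-1}L^dh^t.\tag{12}$$
It remains to consider
$$\Omega=\{u\in Q_0\ ;\ f(u)<-\epsilon J(u),\ \ R^*(u)<\theta J(u)\}.$$

Let $\Psi(u)$ be the vector of all $h^{|\mathbf k|}\partial^{\mathbf k}f(u)$ with $1\le|\mathbf k|\le m-2$. Let $H(u)$ be $h$ times the Jacobian matrix of $\Psi$. Then $|\Psi|,|H|\le CJ$, and the entries of $H$ involve only derivatives of order at least two.

**Claim 1:** *If $u\in\Omega$, then $|H(u)e|\ge\theta J(u)$ for every unit vector $e$.*

**Proof:** Suppose this fails for $e$. Write $J=J(u)$ and $\varphi(z)=f(u+hz)$. Changing the sign of $e$, we may assume $\partial_e\varphi(0)\le0$.

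The derivatives of $\partial_e\varphi$ at $0$ of orders $1,\dots,m-2$ are bounded by $\theta J$. Those of order $m-1$ are bounded by $CL^D\theta J$ on $\{|z|\le2C_1L\}$, because $R(u)<\theta J$. Hence $\partial_e\varphi\le CL^{m-1+D}\theta J=C\delta J/L$ on this ball. Also, $\varphi(z)\le\varphi(0)+C\delta J$ for $|z|\le C_1\delta$. It follows that $f\le(-\epsilon+C\delta)J$ throughout the tube (11).

On a fence cap of radius $\delta h$ inside the tube, the average of $|g|$ is at most $C\delta^{-d}\theta J\le C\delta J$. If $c_1$ is small enough, then $\phi$ has negative integral over this cap, contrary to hypothesis. $\square$ [Claim 1]

A **cell** is a dyadic subcube of $Q_0$ from which at most $2^d$ dyadic subcubes have been removed.

**Claim 2:** *For each $\omega>0$ there is a finite family of $\nu(\omega)$ cells such that $|H|\le\omega$ on the rest of $Q_0$, and on each cell $H$ is uniformly within $\omega$ of a polynomial matrix of degree less than $m$. Moreover, if $\omega$ runs over a geometric progression of ratio $2$, then*
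$$\sum_\omega\omega\,\nu(\omega)\le C\Lambda_nh^{t_2-d}.$$

**Proof:** Write $H=\sum_{2^j\le n}H_j$, where $H_j$ comes from $\phi_j$. For a dyadic cube $Q$ of generation $l\ge0$, let $q_Q$ be the Taylor polynomial of $\sum_{j\le l}H_j$, of degree $m-1$, at the center of $Q$. Let $r_Q=q_Q-q_{Q^+}$, where $Q^+$ is the parent of $Q$, and let $r_{Q_0}=q_{Q_0}$. Then $H=\sum_Qr_Q\mathbf 1_Q$ pointwise on $Q_0$.

Each entry of $H_j$ is $h^k$ times a $k$th derivative of $\phi_j$, where $2\le k<m$, and $(2^jh)^k\le(2^jh)^2$. So Taylor's theorem, (2) and (3) give
$$\sum_{Q\text{ of generation }l}\sup_Q|r_Q|\ \le\ C2^{ld}\sum_{j\le l,\ 2^j\le n}(2^jh)^2\,2^{(j-l)m}\,2^{-jt}\ \le\ \sigma_l,$$
where
$$\sigma_l=Ch^2\,2^{l(d-m)}\min(2^l,n)^{m+2-t}.$$
For $2^l\le n$ this equals $Ch^22^{l(d+2-t)}$, and for $2^l>n$ it decreases geometrically. Hence $\Theta=\sum_l\sqrt{\sigma_l}$ satisfies $\Theta^2\le C\Lambda_nh^{t_2-d}$.

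Call a cube $Q$ of generation $l$ *heavy* if $\sup_Q|r_Q|>\omega\sqrt{\sigma_l}/\Theta$. Then $H$ is uniformly within $\omega$ of $H^\omega=\sum_{Q\text{ heavy}}r_Q\mathbf 1_Q$. Summing first over $\omega$ for each cube,
$$\sum_\omega\omega\cdot\#\{\text{heavy cubes}\}\le2\sum_l\sigma_l\,\frac{\Theta}{\sqrt{\sigma_l}}=2\Theta^2.$$

For a given $\omega$, adjoin to the heavy cubes every cube having at least two children which contain heavy cubes. This at most doubles their number, since a finite rooted tree has fewer branch points than leaves. From each member $Q$ of the enlarged family, remove the maximal members strictly inside $Q$. There is at most one of these in each child of $Q$, so what remains is a cell. On each cell $H^\omega$ is a polynomial, and outside the cells it vanishes. $\square$ [Claim 2]

For $\lambda\in2^{\mathbb Z}$, let $\Omega_\lambda=\{u\in\Omega;\ \lambda\le J(u)<2\lambda\}$. Let $\omega=c_2\theta\lambda$, where $c_2<1$ is a small constant.

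**Claim 3:** *The volume of $\Omega_\lambda$ is at most $C\theta^{-a'}h^d\nu(\omega)$, where $a'$ depends only on $D$.*

**Proof:** Choose an $\omega$-net in the ball of matrices of norm at most $C\lambda$. Its size is bounded by a constant times a power of $1/\theta$ depending only on $D$. For each net point $H_0$ and each cell $U$ of Claim 2, with polynomial $q$, form the set
$$\{u\in U\ ;\ |q(u)-H_0|\le2\omega\}.$$
These sets cover $\Omega_\lambda$, because $|H|>\omega$ on $\Omega_\lambda$ by Claim 1.

They are all fibers of one semialgebraic set, the parameters being the cubes defining $U$, the coefficients of $q$, $H_0$ and $\omega$. By Theorem 10, each splits into at most $C_2$ pieces, within which any $u,u'$ are joined by an arc of length at most $C_2|u-u'|$. Here $C_2$ depends only on $D$.

Let $u,u'\in\Omega_\lambda$ lie in the same piece. Along the arc, $|H-H(u)|\le6\omega$. Integrating the derivative of $\Psi$ along it, and using Claim 1, we get
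$$h\,|\Psi(u')-\Psi(u)|\ge(\theta\lambda-6C_2\omega)\,|u'-u|\ge\tfrac12\theta\lambda\,|u'-u|,$$
provided $c_2\le1/(12C_2)$. But $|\Psi|\le C\lambda$ on $\Omega_\lambda$. So each piece meets $\Omega_\lambda$ in a set of diameter at most $Ch/\theta$. Sum the volumes. $\square$ [Claim 3]

By Claims 2 and 3,
$$\int_\Omega f_-\le\sum_\lambda2\lambda\,\mathrm{vol}(\Omega_\lambda)\le C\theta^{-a'-1}h^d\sum_\omega\omega\,\nu(\omega)\le C\Lambda_n\theta^{-a'-1}h^{t_2}.$$
Together with (12), this proves the proposition, since $L$ and $1/\theta$ are comparable to powers of $1/\epsilon$ depending only on $D$. $\square$

## 6 Duality and Convergence Rates

Let $s_0=2ma$, with $a$ as in Proposition 11, and let $\vartheta=\min(1,s/s_0)$.

**Theorem 12** *For large $n$,*
$$\mathcal E(\Pi_n)\le C\Lambda_nh^{s+t_1},\qquad\mathcal E(V_n)\le C\Lambda_nh^{s+t_1+\vartheta(t_2-t_1)}.$$

**Proof:** Fix $\gamma\in\mathcal C$. In the first case, consider the cone of nonnegative elements of $\Pi_n$. In the second, consider the convex cone generated by these and the indicators of the fence caps. Let $\mathcal P$ consist of the elements of the cone having the same integral as $\gamma$. This is a compact convex set. By the minimax theorem for bilinear forms on a product of convex sets, one of them compact [13],
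$$\min_{P\in\mathcal P}\ \sup_{\phi\in\mathcal T}\int\phi\,(P-\gamma)=\sup_{\phi\in\mathcal T}\ \min_{P\in\mathcal P}\int\phi\,(P-\gamma).\tag{13}$$

Adding a constant to $\phi$ does not change the integrals in (13). Choose the constant so that $\min_{\mathcal P}\int\phi P=0$. Then $\phi$ has nonnegative integral against the whole cone, and the inner minimum on the right equals $-\int\gamma\phi$.

In the first case, Propositions 8 and 9 bound this by $C\Lambda_nh^{s+t_1}$. In the second, split $\{f<0\}$ into the sets $\{2^{-i-1}<\eta\le2^{-i}\}$. By Propositions 9 and 11,
$$\int\eta^{s/m}f_-\le C\Lambda_n\sum_{i\ge0}2^{-is/m}\min\big(h^{t_1},2^{ia}h^{t_2}\big)\le C\Lambda_nh^{t_1+\vartheta(t_2-t_1)}\sum_{i\ge0}2^{-i(s/m-a\vartheta)}.$$
The last series converges, since $a\vartheta\le s/(2m)$. Proposition 8 now bounds (13) by $C\Lambda_nh^{s+t_1+\vartheta(t_2-t_1)}$.

Let $P$ attain the minimum in (13). Since $0\le\gamma\le M$ and $\int\gamma\ge1$, we have $\int\langle e,x\rangle^2\gamma\ge c$ for all unit $e$. A fixed multiple of $\langle e,\cdot\rangle^2$ lies in $\mathcal T$, so for large $n$ the same bound holds for $P$, with $c/2$ in place of $c$. Thus $P$ is the spectral measure of a stable density, and Lemma 2 completes the proof. $\square$

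## Conclusion

Requiring the approximant to be a stable probability distribution imposes two different limits. Spherical harmonics gain at most three powers of $n$ over the rate $n^{-s}$, while an arbitrary linear space of comparable dimension gains at most $D+1$. Subject to the further bound $t$, the first limit is attained for every $s>0$, and the second is attained by harmonics and fence caps for $s\ge s_0(D)$. At the borderline values $t\in\{3,D+1\}$, our bounds differ by a logarithmic factor.

Two questions remain open. First, the value of $s_0$ given by the proof is large. For $s<s_0$, $D\ge3$ and $t>3$, we have shown that the harmonics are suboptimal, but have not determined the optimal exponent. Second, our approximants solve the convex problem (13) for a known $\gamma$. We have not studied how quickly they can be computed, or how they behave when the spectral measure must be estimated from data.
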